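\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gM}{\mathcal M}
\newcommand{\gC}{\mathcal C}
\newcommand{\sR}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|_\infty}

\begin{document}
\title{On the Slow Convergence and Non-Convergence of Policy\\ in Policy Mirror Descent with Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Zhang bounded the distance from the iterates of unregularized policy mirror descent to the \emph{set} of optimal policies. We study how far such bounds can be upgraded to convergence to \emph{one} optimal policy when the mirror map is a barrier. We assume that the cumulative step size $T_k$ diverges and that $T_{k+1}/T_k$ is bounded, which covers constant and exponential step sizes. For the log barrier on an MDP with $n\ge2$ states, the distance to the set is $O(1/T_k)$ and a limit exists, but the worst-case distance to the limit has exact order $1/\log\cdots\log T_k$, with $n-1$ logarithms. Among Tsallis barriers of index $q\le0$, a limit exists for all MDPs and all such step sizes if and only if $q>-1$; the first failure is at the Neyman $\chi^2$ map. No decomposable barrier guarantees a rate $O(T_k^{-\nu})$ to the limit with $\nu>(n-1)^{n-1}/n^n$. Finally, a small decomposable perturbation of the log barrier can destroy convergence for every constant step size.
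\end{abstract}

\section{Introduction}
The value function of policy mirror descent (PMD) converges sublinearly under constant step sizes and linearly under exponential ones \cite{lan,xiao}. For the policy there are two questions: how fast the iterates approach the optimal set $\Pi^*$, and how fast they settle at one point of it. Lin and Zhang \cite{lz} studied the first question for general Bregman divergences, after work on the KL divergence \cite{khod,hpmd}. They obtained finite termination for smooth mirror maps, and the rate $O(k^{-1/(1-q)})$ for Tsallis maps of index $0<q<1$ with constant steps. The most general answer to the second question that we know is due to Li and Wei \cite{lw1}. With constant steps, they prove that the policy converges for every decomposable Legendre map that is \emph{finite on the closed simplex}. For $0<q<1$ their rate is $O(k^{-q/(1-q)})$, with an exponent independent of the MDP. They later showed that decomposability cannot be dropped \cite{lw2}.

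This note treats \emph{barriers}, the maps that are infinite on the boundary. The main examples are the Tsallis maps with $q\le0$, including the log barrier ($q=0$). Lin and Zhang formally assume a finite map, but their Remark 4.4 lists the Neyman $\chi^2$-divergence among the intended applications. Read as a Bregman divergence, as they read Pearson's $\chi^2$, it is generated by the barrier $\sum_a1/p_a$, that is, by $q=-1$. For barriers the value errors need not be summable, so the convergence criterion of \cite[Lemma 3.1]{lw1} does not apply. Under the step-size assumption in the abstract, and for $n\ge2$ states, we prove the following.
\begin{enumerate}
\item The rate of Lin and Zhang to the set $\Pi^*$ remains valid for all $q\le0$ (Theorem \ref{thm:set}).
\item For $-1<q\le0$ the policy converges, and we identify the support of the limit (Theorem \ref{thm:upper}). For $q=0$ the worst-case rate is exactly the reciprocal of the $(n-1)$-fold logarithm of $T_k$. With discount $1/2$ and unit steps, reaching distance $1/2$ from the limit can take a tower of $n-1$ twos in iterations (Theorem \ref{thm:chain}).
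\item For each decomposable barrier, any polynomial rate to the limit that holds on all $n$-state MDPs has an exponent exponentially small in $n$. Even a barrier tuned to $n$ cannot exceed the exponent $(n-1)^{n-1}/n^n$ (Theorem \ref{thm:all}).
\item For every $q\le-1$ the policy can oscillate forever under exponentially growing steps (Theorem \ref{thm:neyman}), although it converges under constant steps (Proposition \ref{prop:const}). For a perturbed log barrier it oscillates even under constant steps (Theorem \ref{thm:sin}). So finiteness cannot be dropped from \cite{lw1} either.
\end{enumerate}
These phenomena require several optimal policies, since otherwise the two distances coincide. The main idea is that, on the optimal face, PMD imitates PMD on a second MDP with a slower clock, and that this reduction can be repeated.

Some ingredients have precedents. M\"uller and Cayci \cite{mc} identify natural policy gradient flows with regularization paths and deduce their implicit bias. Proposition \ref{prop:const} uses a discrete version of this identification. Our nested MDPs and their dimension count resemble those of sensitive discount optimality \cite{mv}. Chain-like MDPs give exponential lower bounds on the time that softmax policy gradient needs to approach the optimal \emph{value} \cite{softmax}. Value rates for mirror descent with log barriers in convex optimization are studied in \cite{dmt}.

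\section{Preliminaries}
We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$ as $k\to\infty$. Implied constants may depend on the MDP, the mirror map, the step sizes and the initial policy, but not on $k$. For a sequence $x^{(k)}$ we put $\delta x^{(k)}=x^{(k+1)}-x^{(k)}$. The probability simplex over a finite set $B$ is $\Delta(B)$.

\subsection{Notation of MDP}
An MDP $\gM$ has a set $\gS$ of $n$ states, finite action sets $\gA_s$, transition row vectors $P_{s,a}\in\Delta(\gS)$, real costs $R_{s,a}$ and a discount $\gamma\in(0,1)$. As in \cite{lz}, values are minimized. A policy $\pi$ has a transition matrix $P(\pi)$, a cost vector $r(\pi)$, and values
\[ V(\pi)=(I-\gamma P(\pi))^{-1}r(\pi),\qquad Q_{s,a}(\pi)=R_{s,a}+\gamma P_{s,a}V(\pi). \]
The matrix $(I-\gamma P(\pi))^{-1}$ is entrywise at least $I$. Both it and $V(\pi)$ are Lipschitz in $\pi$ for the distance $\norm{\pi-\pi'}=\max_s\|\pi_s-\pi_s'\|_1$.

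Let $V^*,Q^*$ be the optimal values, let $\Delta_{s,a}=Q^*_{s,a}-V^*_s$, and let $\gA_s^*=\{a:\Delta_{s,a}=0\}$. The optimal policies are those supported on the sets $\gA_s^*$, so $\norm{\pi-\Pi^*}=2\max_s\sum_{a\notin\gA_s^*}\pi_{s,a}$. The performance difference lemma \cite{kl} and its special case $\pi'\in\Pi^*$ read
\begin{align}
V(\pi)-V(\pi')&=(I-\gamma P(\pi))^{-1}\big(\langle Q_s(\pi'),\pi_s-\pi'_s\rangle\big)_{s\in\gS},\label{eq:pdl}\\
V(\pi)-V^*&=(I-\gamma P(\pi))^{-1}\big(\textstyle\sum_a\Delta_{s,a}\pi_{s,a}\big)_{s\in\gS}.\label{eq:gap}
\end{align}

\subsection{Policy Mirror Descent with a Barrier}
In this note a \emph{barrier} is a decomposable map $h(p)=\sum_a\psi(p_a)$, where $\psi$ is strictly convex and continuously differentiable on $(0,1]$ and $\psi(0+)=+\infty$. Let $D$ be its Bregman divergence. From a policy $\pi^{(0)}$ of full support, PMD computes
\[ \pi_s^{(k+1)}=\mathop{\arg\min}_{p\in\Delta(\gA_s)}\big\{\eta_k\langle Q_s(\pi^{(k)}),p\rangle+D(p,\pi_s^{(k)})\big\}. \]
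For $z\in\sR^B$ let $F(z)=\min_{p\in\Delta(B)}\{\langle z,p\rangle+h(p)\}$, and let $\sigma(z)$ be the minimizer. It is the unique $p$ of full support for which $z_a+\psi'(p_a)$ does not depend on $a$. In particular, adding a constant to all entries of $z$ does not change $\sigma(z)$. With $z^{(0)}_{s,a}=-\psi'(\pi^{(0)}_{s,a})$, PMD is therefore the case $\xi^{(k)}=0$ of
\begin{equation}\label{eq:run}
\pi_s^{(k)}=\sigma(z_s^{(k)}),\qquad z^{(k+1)}=z^{(k)}+\eta_kQ(\pi^{(k)})+\xi^{(k)}.
\end{equation}
We call \eqref{eq:run} a \emph{run with errors} $\xi^{(k)}$. Testing each minimum with the other minimizer gives
\begin{equation}\label{eq:sandwich}
\langle y,\sigma(z+y)\rangle\le F(z+y)-F(z)\le\langle y,\sigma(z)\rangle.
\end{equation}
Hence $F$ is $1$-Lipschitz in the maximum norm.

The \emph{Tsallis barriers} are given by $\psi(p)=-p^q/q$ for $q<0$ and $\psi(p)=-\ln p$ for $q=0$. We always write
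\[ \alpha=\frac1{1-q}\in(0,1],\qquad\beta=1-\alpha, \]
so that $q>-1$ means $\alpha>1/2$. Here $\psi''\ge1$, so $\sigma$ is Lipschitz. Since $\psi'(p)=-p^{-1/\alpha}$ and the largest entry of $\sigma(z)$ lies in $[1/|B|,1]$, we have
\begin{equation}\label{eq:sigma}
\sigma_a(z)=\big(z_a-\min_bz_b+\lambda\big)^{-\alpha}\quad\text{for some }\lambda=\lambda(z)\in[1,|B|^{1/\alpha}].
\end{equation}

Put $T_k=1+\sum_{i<k}\eta_i$. Positive step sizes are \emph{admissible} if $T_k\to\infty$ and $\sup_kT_{k+1}/T_k<\infty$. For $t\ge1$ define the iterated logarithms $L_0(t)=t$ and $L_{j+1}(t)=1+\ln L_j(t)$. The \emph{derived step sizes} are
\[ \eta_k'=\eta_kT_k^{-\alpha},\qquad T_k'=1+\sum_{i<k}\eta_i'. \]
For admissible steps, any power of $t$ and the function $L_1(t)$ vary by a bounded factor on each interval $[T_i,T_{i+1}]$. Comparing sums with integrals gives
\begin{equation}\label{eq:clock}
T_k'\asymp\begin{cases}L_1(T_k),&q=0,\\ T_k^\beta,&q<0.\end{cases}
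\end{equation}
Thus the derived steps are admissible, $T_k'=o(T_k)$, and $T_k^{-\alpha}=O(T'_k/T_k)$. The same comparison, with integrand $t^{-2}L_1(t)$ or $t^{-2\alpha}$, gives
\begin{equation}\label{eq:tail}
\sum_{i\ge k}\eta_i'\,T_i'/T_i=O(T_k'T_k^{-\alpha})=o(1)\qquad\text{if }-1<q\le0.
\end{equation}

\section{Sublinear/Linear Convergence to the Optimal Set}
The value bounds of \cite{xiao} used in \cite{lz} involve $D(\pi_s^*,\pi_s^{(0)})$, which is infinite for a barrier whenever state $s$ has a suboptimal action. We therefore argue directly. For later use we allow errors and compute the leading constant.

\begin{thm}\label{thm:set}
Consider a run with a Tsallis barrier of index $q\le0$, admissible step sizes and $\sum_k\norm{\xi^{(k)}}<\infty$. For every $s$ and every $a\notin\gA_s^*$,
\[ \pi^{(k)}_{s,a}=(\Delta_{s,a}T_k)^{-\alpha}\big(1+O(T_k'/T_k)\big). \]
In particular, $\norm{\pi^{(k)}-\Pi^*}\asymp\norm{V(\pi^{(k)})-V^*}\asymp T_k^{-\alpha}$ unless all actions are optimal.
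\end{thm}
\begin{proof}
Define the error-free step and its improvement by
\[ \tilde\pi_s^{(k)}=\sigma\big(z_s^{(k)}+\eta_kQ_s(\pi^{(k)})\big),\qquad d_s^{(k)}=\langle Q_s(\pi^{(k)}),\pi_s^{(k)}-\tilde\pi_s^{(k)}\rangle. \]
By \eqref{eq:sandwich}, $d^{(k)}\ge0$. By \eqref{eq:pdl} and the Lipschitz continuity of $\sigma$ and $V$,
\[ d_s^{(k)}\le V_s(\pi^{(k)})-V_s(\tilde\pi^{(k)})\le V_s(\pi^{(k)})-V_s(\pi^{(k+1)})+O(\norm{\xi^{(k)}}). \]
Values are bounded, so
\begin{equation}\label{eq:d}
\sum_kd_s^{(k)}<\infty.
\end{equation}
In particular $d_s^{(k)}\to0$, and hence $\sum_{i<k}\eta_id_s^{(i)}=o(T_k)$.

Let $U^{(k)}=\sum_{i<k}\eta_iV(\pi^{(i)})$. By \eqref{eq:sandwich},
\[ F(z_s^{(k+1)})-F(z_s^{(k)})\ge\eta_k\big(V_s(\pi^{(k)})-d_s^{(k)}\big)-\norm{\xi^{(k)}}. \]
Summing gives $U_s^{(k)}\le F(z_s^{(k)})+o(T_k)$. Now test the minimum defining $F$ with a fixed $p$ of full support, arbitrarily close to the vertex $a$. Since $z^{(k)}=O(T_k)$, this gives $F(z_s^{(k)})\le z_{s,a}^{(k)}+o(T_k)$ for each $a$. Also $z^{(k)}_{s,a}=T_kR_{s,a}+\gamma P_{s,a}U^{(k)}+O(1)$. Choosing $a$ according to a deterministic optimal policy $\pi^*$, we obtain, entrywise,
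\[ (I-\gamma P(\pi^*))U^{(k)}\le T_kr(\pi^*)+o(T_k),\qquad\text{so}\qquad U^{(k)}\le T_kV^*+o(T_k). \]
As $V(\pi^{(i)})\ge V^*$, it follows that $E_k:=\sum_{i<k}\eta_i\norm{V(\pi^{(i)})-V^*}=o(T_k)$.

We have $z^{(k)}_{s,a}=T_kQ^*_{s,a}+O(1+E_k)$, so \eqref{eq:sigma} yields
\begin{equation}\label{eq:boot}
(\pi^{(k)}_{s,a})^{-1/\alpha}=\Delta_{s,a}T_k+O(1+E_k).
\end{equation}
Thus suboptimal actions have probability $O(T_k^{-\alpha})$. By \eqref{eq:gap} the value error is $O(T_k^{-\alpha})$, and so $E_k=O(T_k')$. Inserting this into \eqref{eq:boot} proves the expansion. The last assertion follows from it and \eqref{eq:gap}.
\end{proof}

\section{Slower Convergence of Policy}
By Theorem \ref{thm:set}, a suboptimal action $b$ still costs about $\Delta_{s,b}^\beta T_k^{-\alpha}$ per visit to $s$. Since $\sum_k\eta_kT_k^{-\alpha}=\infty$, these residual costs are large enough to break ties between optimal actions.

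\begin{defn}
Fix $q\le0$. The \emph{derived MDP} $\gM'$ has the states, transitions and discount of $\gM$, the action sets $\gA_s^*$, and the action-independent costs
\[ w_s=\sum_{b\in\gA_s\setminus\gA_s^*}\Delta_{s,b}^\beta. \]
Put $\gM^{[0]}=\gM$ and $\gM^{[j+1]}=(\gM^{[j]})'$, and let $\gA_s^{[j]}$ be the action sets of $\gM^{[j]}$. The \emph{depth} $m$ of $\gM$ is the least $j$ such that all actions of $\gM^{[j]}$ are optimal in $\gM^{[j]}$.
\end{defn}

\begin{remark}
For the log barrier, $w_s$ is the number of suboptimal actions at $s$. The derived MDP then asks for an optimal policy that avoids the states where mistakes are available.
\end{remark}

\begin{prop}\label{prop:reduce}
Under the assumptions of Theorem \ref{thm:set}, let $\hat\pi_s^{(k)}=\sigma(z_s^{(k)}|_{\gA_s^*})$, extended by zero to $\gA_s$. Then $\norm{\pi^{(k)}-\hat\pi^{(k)}}=O(T_k^{-\alpha})$. Moreover, $\hat\pi^{(k)}$ is a run on $\gM'$ with step sizes $\eta_k'$ and errors of norm at most $\norm{\xi^{(k)}}+O(\eta_k'T_k'/T_k)$.
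\end{prop}
\begin{proof}
On $\gA_s^*$, both policies have the form $(z^{(k)}_{s,a}+\mu)^{-\alpha}$, each with its own $\mu$ independent of $a$. So their difference has constant sign there, and
\[ \|\pi_s^{(k)}-\hat\pi_s^{(k)}\|_1=2\sum_{a\notin\gA_s^*}\pi^{(k)}_{s,a}=O(T_k^{-\alpha}). \]
Let $V',Q'$ denote values in $\gM'$. Theorem \ref{thm:set} gives $\sum_a\Delta_{s,a}\pi^{(k)}_{s,a}=T_k^{-\alpha}(w_s+O(T_k'/T_k))$. In \eqref{eq:gap}, replacing $P(\pi^{(k)})$ by $P(\hat\pi^{(k)})$ changes the inverse by $O(T_k^{-\alpha})=O(T_k'/T_k)$. Hence
\[ V(\pi^{(k)})-V^*=T_k^{-\alpha}\big(V'(\hat\pi^{(k)})+O(T_k'/T_k)\big). \]
For $a\in\gA_s^*$ we have $Q_{s,a}(\pi)=V_s^*+\gamma P_{s,a}(V(\pi)-V^*)$, and therefore
\[ \eta_kQ_{s,a}(\pi^{(k)})=\eta_kV_s^*-\eta_k'w_s+\eta_k'Q'_{s,a}(\hat\pi^{(k)})+O(\eta_k'T_k'/T_k). \]
Thus $\hat z^{(k)}_{s,a}=z^{(k)}_{s,a}-T_kV_s^*+T_k'w_s$, for $a\in\gA_s^*$, satisfies the recursion in \eqref{eq:run} for $\gM'$ with the stated errors. The shift does not depend on $a$, so $\sigma(\hat z_s^{(k)})=\hat\pi_s^{(k)}$.
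\end{proof}

\begin{prop}\label{prop:depth}
The depth satisfies $m\le n$. If $m=n$, then any two actions in the same set $\gA_s^{[m]}$ have identical transitions and identical costs in $\gM$.
\end{prop}
\begin{proof}
Assume $m\ge1$, and consider the increasing sequence of subspaces
\[ H_j=\{v\in\sR^\gS:P_{s,a}v=P_{s,b}v\ \text{ for all }s\text{ and all }a,b\in\gA_s^{[j]}\}. \]
The constant vectors lie in $H_1$. For $1\le j<m$, let $W$ be the optimal value of $\gM^{[j]}$. The costs of this MDP do not depend on the action, so $\gA_s^{[j+1]}$ is the set of minimizers of $P_{s,a}W$ over $\gA_s^{[j]}$. Hence $W\in H_{j+1}$. Some action is discarded because $j<m$, so $W\notin H_j$. Therefore $n\ge\dim H_m\ge m$.

If $m=n$, then $H_m=\sR^\gS$, so the remaining actions at each state have identical transitions. They are all optimal in $\gM$, so their costs agree as well.
\end{proof}

\begin{thm}\label{thm:upper}
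Consider PMD on an MDP with $n\ge2$ states and depth $m$, with a Tsallis barrier of index $-1<q\le0$, admissible step sizes and any initial policy of full support. Then $\pi^{(k)}$ converges to a policy $\pi^{(\infty)}\in\Pi^*$ with $\mathrm{supp}(\pi_s^{(\infty)})=\gA_s^{[m]}$, and
\[ \norm{\pi^{(k)}-\pi^{(\infty)}}=\begin{cases}O\big(1/L_{n-1}(T_k)\big),&q=0,\\[2pt] O\big(T_k^{-\kappa\beta^{n-2}}\big),&-1<q<0,\end{cases}
\qquad\text{where }\kappa=\min\{\alpha\beta,2\alpha-1\}. \]
\end{thm}
\begin{proof}
If $m=0$, then $Q_{s,a}(\pi)$ does not depend on $a$ and the policy never moves. Let $m\ge1$, and let $T_k^{[j]}$ be the cumulative step size after $j$ derivations. By \eqref{eq:clock}, $T_k^{[j]}\asymp L_j(T_k)$ if $q=0$, and $T_k^{[j]}\asymp T_k^{\beta^j}$ if $q<0$.

By \eqref{eq:tail}, Proposition \ref{prop:reduce} turns summable errors into summable errors, so we may apply it $m$ times. It shows that $\bar\pi_s^{(k)}=\sigma(z_s^{(k)}|_{\gA_s^{[m]}})$ is a run on $\gM^{[m]}$, with errors $\bar\xi^{(k)}$, such that
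\begin{equation}\label{eq:two}
\norm{\pi^{(k)}-\bar\pi^{(k)}}=O\Big(\sum_{j<m}(T_k^{[j]})^{-\alpha}\Big),\qquad
\sum_{i\ge k}\norm{\bar\xi^{(i)}}=O\Big(\sum_{j<m}T_k^{[j+1]}(T_k^{[j]})^{-\alpha}\Big).
\end{equation}
In $\gM^{[m]}$ every policy is optimal and the action values do not depend on the action. So for $a,b\in\gA_s^{[m]}$, the difference $z^{(k)}_{s,a}-z^{(k)}_{s,b}$ changes only through the errors and has a finite limit. Hence $\bar\pi^{(k)}$ and $\pi^{(k)}$ converge to a policy whose supports are exactly the sets $\gA_s^{[m]}\subseteq\gA_s^*$.

Since $m\le n$, the first bound in \eqref{eq:two} is $O(1/L_{n-1}(T_k))$ for $q=0$ and $O(T_k^{-\alpha\beta^{n-1}})$ for $q<0$. It remains to bound $\norm{\bar\pi^{(k)}-\pi^{(\infty)}}$.

If $m=n$, Proposition \ref{prop:depth} shows that the differences above are constant, so this distance is zero. If $m\le n-1$, we use the Lipschitz continuity of $\sigma$ and the second bound in \eqref{eq:two}, in which now $j\le n-2$. For $q=0$ its terms are $O(L_{j+1}/L_j)=O(1/L_{j+1})=O(1/L_{n-1})$, all evaluated at $T_k$. For $q<0$ they are $O(T_k^{-(2\alpha-1)\beta^j})=O(T_k^{-(2\alpha-1)\beta^{n-2}})$.
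\end{proof}

\begin{remark}
The support of the limit depends neither on the initial policy nor on the step sizes, and it can omit optimal actions. In contrast, for the KL divergence or $0<q<1$ with constant steps, every optimal action keeps positive probability in the limit \cite{lw1}.
\end{remark}

\subsection{An Example of a Chain}\label{sec:chain}
All our examples have two actions $\{0,1\}$, costs in $[0,1]$ and the uniform initial policy. Put $x_s^{(k)}=z^{(k)}_{s,1}-z^{(k)}_{s,0}$. For any barrier,
\[ x_s^{(0)}=0,\qquad\delta x_s^{(k)}=\eta_k\big(Q_{s,1}(\pi^{(k)})-Q_{s,0}(\pi^{(k)})\big),\qquad\pi^{(k)}_{s,1}=\phi(x_s^{(k)}), \]
where $\phi$ is the inverse of $p\mapsto\psi'(1-p)-\psi'(p)$. It is a continuous, strictly decreasing bijection from $\sR$ to $(0,1)$. By \eqref{eq:sandwich},
\[ \Phi(x):=\int_0^x\phi(t)\,dt=F(x,0)-F(0,0). \]
The function $\Phi$ is increasing and concave. It tends to infinity, because $F(x,0)\ge\psi(\phi(x))+\psi(1-\phi(x))$ for $x\ge0$. For Tsallis barriers, \eqref{eq:sigma} becomes
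\begin{equation}\label{eq:phi}
\phi(x)=(x+\lambda)^{-\alpha}\quad\text{with }1\le\lambda\le2^{1/\alpha}\qquad(x\ge0).
\end{equation}

The \emph{chain} $\gC_n$ has states $1,\dots,n$. Action $0$ stays in place at no cost. At state $1$, action $1$ stays in place at cost $1$. At a state $j\ge2$, action $1$ moves to $j-1$ at no cost. Thus $V^*=0$, and the only suboptimal action is action $1$ at state $1$, with gap $1$.

\begin{prop}\label{prop:chain}
For PMD on $\gC_n$ with any barrier, $x_1^{(k)}=T_k-1$, each $x_j^{(k)}$ is strictly increasing in $k$, and
\begin{equation}\label{eq:chain}
\gamma\,\phi(x_j^{(k)})\,\delta x_j^{(k)}\le\delta x_{j+1}^{(k)}\le\frac{\gamma}{1-\gamma}\,\phi(x_j^{(k)})\,\delta x_j^{(k)}\qquad(1\le j<n).
\end{equation}
For admissible steps, $x_{j+1}^{(k)}\asymp\Phi(x_j^{(k)})\to\infty$. Hence the limit $\pi^{(\infty)}$ exists and plays action $0$ everywhere, and $\norm{\pi^{(k)}-\pi^{(\infty)}}=2\max_j\phi(x_j^{(k)})$.
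\end{prop}
\begin{proof}
For a policy $\pi$ of full support, put $p_j=\pi_{j,1}$ and $g_j=Q_{j,1}(\pi)-Q_{j,0}(\pi)$. Then $g_1=1$, $V_j=\gamma V_j+p_jg_j$ and $g_{j+1}=\gamma(V_j-V_{j+1})$. Eliminating the values gives
\[ g_{j+1}=\frac{\gamma p_j}{1-\gamma+\gamma p_{j+1}}\,g_j>0, \]
which proves the first assertions.

For admissible steps we argue by induction on $j$. Suppose that $x=x_j$ tends to infinity and that $x^{(i+1)}\le Cx^{(i)}$ for all $i\ge1$ and some $C\ge1$. This holds for $j=1$. For $i\ge1$ and $t\in[x^{(i)},x^{(i+1)}]$ we have $\phi(t)\le\phi(x^{(i)})\le\phi(t/C)$, and the first inequality also holds for $i=0$. Therefore
\[ \Phi(x^{(k)})\le\sum_{i<k}\phi(x^{(i)})\,\delta x^{(i)}\le x^{(1)}+C\Phi(x^{(k)}). \]
Summing \eqref{eq:chain} gives $x^{(k)}_{j+1}\asymp\Phi(x_j^{(k)})\to\infty$. By concavity $\Phi(Cx)\le C\Phi(x)$, so the consecutive ratios of $x_{j+1}$ are bounded too.
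\end{proof}

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

\begin{thm}\label{thm:chain}
Consider PMD on $\gC_n$, $n\ge2$, from the uniform policy, with a Tsallis barrier of index $q\le0$ and admissible step sizes.
\begin{enumerate}
\item For every $\gamma\in(0,1)$,
\[ \norm{\pi^{(k)}-\pi^{(\infty)}}\asymp\begin{cases}1/L_{n-1}(T_k),&q=0,\\ T_k^{-\alpha\beta^{n-1}},&q<0.\end{cases} \]
\item Let $q=0$, $\gamma=1/2$ and $\eta_k\le T_k$ for all $k$, as holds for $\eta_k=1$ and for $\eta_k=2^k$. Then $\norm{\pi^{(k)}-\Pi^*}\le2/T_k$ for all $k$, but $\norm{\pi^{(k)}-\pi^{(\infty)}}\le1/2$ requires $T_k\ge2+\mathrm{tow}(n-1)$.
\end{enumerate}
\end{thm}
\begin{proof}
1. By \eqref{eq:phi}, as $x\to\infty$ we have $\phi(x)\asymp x^{-\alpha}$. So $\Phi(x)\asymp\ln x$ for $q=0$ and $\Phi(x)\asymp x^\beta$ for $q<0$. Proposition \ref{prop:chain} then gives $x_j^{(k)}\asymp L_{j-1}(T_k)$ and $x_j^{(k)}\asymp T_k^{\beta^{j-1}}$, respectively. The term $j=n$ dominates the distance.

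2. Put $y_j=1+x_j$, so that $y_1^{(k)}=T_k$. By \eqref{eq:phi}, $1/(1+y_j)\le\phi(x_j)\le1/y_j$. The case $j=1$ gives the bound on the distance to $\Pi^*$.

Suppose that $u^{(k)}:=\delta y_j^{(k)}/y_j^{(k)}\le1$ for all $k$, as is true for $j=1$. By \eqref{eq:chain} and the concavity of the logarithm,
\[ \delta y_{j+1}^{(k)}\le u^{(k)}\le\log_2(1+u^{(k)})=\log_2y_j^{(k+1)}-\log_2y_j^{(k)}. \]
In particular $\delta y_{j+1}^{(k)}\le1\le y_{j+1}^{(k)}$, so the supposition passes to $j+1$. Summing over the iterations gives
\begin{equation}\label{eq:tower}
y_j^{(k)}\ge2^{\,y_{j+1}^{(k)}-1}\qquad(1\le j<n).
\end{equation}
If the distance to the limit is at most $1/2$, then $\phi(x_n^{(k)})\le1/4$, so $y_n^{(k)}\ge3=2+\mathrm{tow}(0)$. Since $2^{y-1}\ge2+2^{y-2}$ for $y\ge3$, applying \eqref{eq:tower} $n-1$ times finishes the proof.
\end{proof}

\begin{remark}
Thus Theorem \ref{thm:upper} is sharp for the log barrier for every $n\ge2$, including the number of logarithms. It is also sharp when $\alpha\beta\le2\alpha-1$, that is, for $(1-\sqrt5)/2\le q<0$. For the remaining $q>-1$ we determine the exponent only up to a factor that depends on $q$ and not on $n$.
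\end{remark}

A steeper barrier speeds up the clocks $x_j$ but slows the decay of $\phi$. The next result gives the best possible compromise on the chain.

\begin{thm}\label{thm:all}
For any barrier, let $\omega=\limsup_{x\to\infty}\ln\Phi(x)/\ln x\in[0,1]$. Suppose that PMD on $\gC_n$, $n\ge2$, from the uniform policy and with admissible steps, satisfies $\norm{\pi^{(k)}-\pi^{(\infty)}}=O(T_k^{-\nu})$ for some $\nu>0$. Then
\[ \nu\le\omega^{n-1}(1-\omega)\le\frac{(n-1)^{n-1}}{n^n}. \]
On $\gC_n$, the last value is attained by the Tsallis barrier of index $q=1-n$.
\end{thm}
\begin{proof}
Fix $\bar\omega>\omega$. Then $\Phi(x)=O(x^{\bar\omega})$, so Proposition \ref{prop:chain} and admissibility give $x_n^{(k+1)}=O(T_k^{\bar\omega^{n-1}})$. Given a large $x$, choose $k$ with $x_n^{(k)}\le x\le x_n^{(k+1)}$. With $\zeta=\nu/\bar\omega^{n-1}$,
\[ \phi(x)\le\phi(x_n^{(k)})=O(T_k^{-\nu})=O(x^{-\zeta}). \]
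Since $\Phi$ is unbounded, $\zeta\le1$. Integrating gives $\omega\le1-\zeta$, that is, $\nu\le\bar\omega^{n-1}(1-\omega)$. Now let $\bar\omega\downarrow\omega$. The function $\omega^{n-1}(1-\omega)$ is largest at $\omega=1-1/n$. For $q=1-n$ we have $\alpha=1/n$, and Theorem \ref{thm:chain} gives equality.
\end{proof}

\subsection{Examples without a Limit}
The condition $q>-1$ entered Theorem \ref{thm:upper} through the summability in \eqref{eq:tail}. To show that it is necessary, we build an MDP in which the leading costs cancel and these error terms decide the policy.

The MDP has states $1,\dots,5$ and an absorbing state $\bot$ of zero cost. In the table, $[s]$ is the point mass at $s$. We have $V^*=0$, and both actions at state $5$ are optimal.
\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Action $0$}&\multicolumn{2}{c}{Action $1$}\\
State&Cost&Next state&Cost&Next state\\
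\midrule
1&0&$[\bot]$&1&$[\bot]$\\[2pt]
2&0&$[\bot]$&1&$\frac12[1]+\frac12[\bot]$\\[2pt]
3&0&$[\bot]$&0&$\frac12[1]+\frac12[\bot]$\\[2pt]
4&0&$[\bot]$&0&$\frac12[1]+\frac12[3]$\\[2pt]
5&0&$\frac17[1]+\frac67[4]$&0&$\frac17[2]+\frac67[3]$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thm}\label{thm:neyman}
For every $q\le-1$ there are numbers $1<c_+<c_-$ with the following property. For every $\gamma\in(0,1)$ and $\eta_0>0$, there are admissible step sizes with $\eta_{k+1}/\eta_k\in\{c_+,c_-\}$ for which PMD on this MDP, with the Tsallis barrier of index $q$ and the uniform initial policy, satisfies
\[ \liminf_{k\to\infty}\pi^{(k)}_{5,1}=0,\qquad\limsup_{k\to\infty}\pi^{(k)}_{5,1}=1. \]
For $q=-1$ one can take $c_+=2$ and $c_-=4$.
\end{thm}
\begin{proof}
Let $\theta=\gamma/2$. For a sequence $x$, define the sequences
\[ (Jx)^{(k)}=\sum_{i<k}\phi(x^{(i)})\,\delta x^{(i)},\qquad Kx=J(x+\theta Jx)-Jx. \]
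At a state $j\le4$ we have $Q_{j,0}=0$, so $\sum_{i<k}\eta_iV_j(\pi^{(i)})=(Jx_j)^{(k)}$. The table therefore gives the exact identities
\begin{gather*}
x_1^{(k)}=T_k-1,\qquad x_2=x_1+\theta Jx_1,\qquad x_3=\theta Jx_1,\qquad x_4=x_3+\theta Jx_3,\\
x_5=\tfrac\gamma7\,(Jx_2+6Jx_3-Jx_1-6Jx_4)=\tfrac\gamma7\,(Kx_1-6Kx_3).
\end{gather*}

Let $x$ be a nonnegative increasing sequence with $x^{(k+1)}/x^{(k)}\to c>1$. We omit the index $k$. By \eqref{eq:phi}, $\delta(Jx)\sim(c-1)x^\beta$, while $\delta(x^\beta)\sim(c^\beta-1)x^\beta$. The Stolz--Ces\`aro theorem gives
\[ Jx\sim A(c)\,x^\beta,\qquad A(c)=\frac{c-1}{c^\beta-1}. \]
Since $1/x=o(x^{-\alpha})$, \eqref{eq:phi} also gives
\[ \phi(x)=x^{-\alpha}\big(1+o(x^{-\alpha})\big),\qquad\phi(x+\theta Jx)=x^{-\alpha}\big(1-\alpha\theta A(c)x^{-\alpha}+o(x^{-\alpha})\big). \]
Hence, with $f(c)=(c-1)(1-\alpha A(c))$,
\[ \delta(Kx)=\delta x\,\big[\phi(x+\theta Jx)(1+\theta\phi(x))-\phi(x)\big]=\theta x^{1-2\alpha}\big(f(c)+o(1)\big). \]

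Suppose now that $\eta_{k+1}=c\eta_k$ for all large $k$. Then the consecutive ratios of $x_1$ tend to $c$, and those of $x_3$ tend to $c^\beta$. Therefore
\begin{equation}\label{eq:drift}
\delta x_5=\frac{\gamma\theta}{7}\Big[x_1^{1-2\alpha}\big(f(c)+o(1)\big)-6x_3^{1-2\alpha}\big(f(c^\beta)+o(1)\big)\Big].
\end{equation}
\begin{enumerate}
\item If $q<-1$, then $1-2\alpha>0$. Since $x_3=o(x_1)$, the first term dominates whenever $f(c)\ne0$. The factor $1-\alpha A(c)$ tends to $1-\alpha/\beta>0$ as $c\downarrow1$, and to $-\infty$ as $c\to\infty$. Choose $c_+<c_-$ with $f(c_+)>0>f(c_-)$.
\item If $q=-1$, then $\alpha=\beta=1/2$ and $f(c)=-\frac12(c-1)(\sqrt c-1)$. The bracket in \eqref{eq:drift} tends to
\[ f(c)-6f(\sqrt c)=|f(\sqrt c)|\Big(6-\frac{c-1}{c^{1/4}-1}\Big). \]
This is positive at $c_+=2$, because $2^{1/4}>7/6$. It is negative at $c_-=4$, because $\sqrt2<3/2$.
\end{enumerate}
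In both cases, after \emph{any} finite list of positive step sizes, continuing with ratio $c_+$ sends $x_5$ to $+\infty$, and continuing with ratio $c_-$ sends it to $-\infty$.

For $\ell=1,2,\dots$, use ratio $c_+$ until $x_5>\ell$, and then ratio $c_-$ until $x_5<-\ell$. Each phase is finite. The resulting steps are increasing and satisfy $\eta_k\le c_-T_k$ for $k\ge1$, so they are admissible. The claim follows from $\pi_{5,1}^{(k)}=\phi(x_5^{(k)})$.
\end{proof}

\begin{remark}
The exponential step sizes of \cite{xiao,lz} must satisfy $\eta_{k+1}/\eta_k\ge\vartheta/(\vartheta-1)$ for a mismatch coefficient $\vartheta\ge1/(1-\gamma)$. Since $\vartheta/(\vartheta-1)\le1/\gamma$, our schedule satisfies this whenever $\gamma\ge1/c_+$. We make no claim about convergence for $q\le-1$ when the ratio is one fixed number greater than $1$.
\end{remark}

Constant steps cannot produce such an example for a Tsallis barrier. We use two facts. The real field with exponentiation is o-minimal \cite{wilkie}. A real function of one variable that is definable in an o-minimal structure is eventually monotone \cite[Chapter 3]{vdd}. The use of o-minimality for limits of central paths appears in \cite{gp}.

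\begin{prop}\label{prop:const}
For every Tsallis barrier and every constant step size $\eta>0$, the PMD iterates converge on every MDP.
\end{prop}
\begin{proof}
We use the notation from the proof of Theorem \ref{thm:set}. By \eqref{eq:sandwich}, the increments of $e_s^{(k)}=U_s^{(k)}-F(z_s^{(k)})$ lie in $[0,\eta d_s^{(k)}]$. By \eqref{eq:d}, $e^{(k)}$ has a limit $e$.

Put $Z_{s,a}(t,u)=z_{s,a}^{(0)}+tR_{s,a}+\gamma P_{s,a}u$, so that $z^{(k)}=Z(k\eta,U^{(k)})$. The map $u\mapsto(F(Z_s(t,u))+e_s)_s$ is a $\gamma$-contraction. Let $u(t)$ be its fixed point. The vector $U^{(k)}$ is the fixed point for $t=k\eta$ when $e$ is replaced by $e^{(k)}$. Hence
\[ \norm{U^{(k)}-u(k\eta)}\le\norm{e^{(k)}-e}/(1-\gamma)\to0. \]
The bounded curve $t\mapsto\sigma(Z_s(t,u(t)))$ is definable, with real parameters, in the real exponential field, so it converges as $t\to\infty$. Since $\sigma$ is Lipschitz, $\pi_s^{(k)}$ has the same limit.
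\end{proof}

This conclusion is fragile. We borrow the idea of a trigonometric perturbation from \cite{lw2}. There the actions are coupled by a non-decomposable mirror map, whereas here the coupling comes from the transitions.

\begin{thm}\label{thm:sin}
Let $0<\varepsilon\le1/2$ and $\psi(p)=-\ln p+\varepsilon\sin(\ln p)$. There is a deterministic MDP with four states and two actions on which PMD with this barrier, started from the uniform policy, fails to converge for every $\gamma\in(0,1)$ and every constant step size $\eta>0$.
\end{thm}
\begin{proof}
We have $\psi''(p)\ge(1-\sqrt2\varepsilon)/p^2>0$, so $\psi$ defines a barrier. Also $\psi'<0$, so $\psi\ge\psi(1)=0$.

Take states $1,2,3$ and an absorbing state $\bot$. At states $1$ and $2$ both actions lead to $\bot$. At state $3$, action $1$ leads to state $1$ and action $0$ leads to state $2$. The only nonzero costs are $R_{1,1}=1$ and $R_{2,1}=1/2$. With $t=k\eta$ and $J$ as above,
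\[ x_1^{(k)}=t,\qquad x_2^{(k)}=t/2,\qquad x_3=\gamma(Jx_1-Jx_2). \]
For $j=1,2$, the increments of $Jx_j-\Phi(x_j)$ lie between $0$ and $\eta(\phi(x_j^{(k)})-\phi(x_j^{(k+1)}))$, so this sequence converges. Thus $x_3^{(k)}-\gamma(F(t,0)-F(t/2,0))$ converges.

Substituting $p=u/t$ in the definition of $F$ gives
\[ F(t,0)=\ln t+\min_{0<u<t}\big\{u-\ln u+\varepsilon\sin(\ln u-\ln t)+\psi(1-u/t)\big\}=\ln t+G(\ln t)+o(1), \]
where $G(\tau)=\min_{u>0}\{u-\ln u+\varepsilon\sin(\ln u-\tau)\}$. In the last step, the lower bound uses $\psi\ge0$. The upper bound uses $\psi(1)=0$ and the fact that the minimizers defining $G$ stay in a fixed compact subset of $(0,\infty)$.

The function $G$ is continuous and periodic. It satisfies $G(\tau)\ge1-\varepsilon$, with equality exactly when $\sin\tau=1$. Fix such a point $\tau_0$. Then $G(\tau)-G(\tau-\ln2)$ is negative at $\tau_0$ and positive at $\tau_0+\ln2$. The sequence $\ln(k\eta)$ tends to infinity with vanishing increments, so modulo the period it accumulates at both points. Hence $x_3^{(k)}$ has two distinct finite limit points, and so does $\pi^{(k)}_{3,1}=\phi(x_3^{(k)})$.
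\end{proof}

\subsection{Application to Common Divergences}
We specialize the results to $n\ge2$ states and collect them in Table \ref{tab:sum}.
\begin{enumerate}
\item Log barrier, $h(p)=-\sum_a\ln p_a$. Passing from constant steps to $\eta_k=\eta_0c^k$ with $c>1$ makes the convergence to $\Pi^*$ linear. It removes only one of the $n-1$ logarithms from the worst-case rate to the limit.
\item Neyman $\chi^2$ map, $h(p)=\sum_a1/p_a$. With constant steps, the distance to $\Pi^*$ is $O(k^{-1/2})$, while the distance to the limit on $\gC_n$ has order $k^{-1/2^n}$. With steps that double or quadruple at each iteration, there may be no limit.
\item Tsallis maps with $0<q<1$. These are not barriers, but the derivations of \eqref{eq:phi} and \eqref{eq:chain} remain valid, now with $\alpha>1$. On $\gC_2$ with constant steps they give $\delta x_2^{(k)}\asymp k^{-\alpha}$. So $x_2^{(k)}$ is at distance of order $k^{1-\alpha}=k^{-q/(1-q)}$ from a finite limit. Since $\phi'\ne0$, the rate of \cite{lw1} is attained, and the exponent $1/(1-q)$ of \cite{lz} does not carry over to the limit here either.
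\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Index&Step sizes&Distance to $\Pi^*$&Worst-case distance to the limit\\
\midrule
$0<q<1$&constant&$k^{-1/(1-q)}$ \cite{lz,lw1}&$k^{-q/(1-q)}$ (upper bound in \cite{lw1})\\
\midrule
$q=0$&constant&$k^{-1}$&$1/L_{n-1}(k)$\\
$q=0$&$\eta_0c^k$&$c^{-k}$&$1/L_{n-2}(k)$\\
\midrule
$-1<q<0$&admissible&$T_k^{-\alpha}$&between $T_k^{-\alpha\beta^{n-1}}$ and $T_k^{-\kappa\beta^{n-2}}$\\
\midrule
$q\le-1$&constant&$k^{-\alpha}$&limit exists; at least $k^{-\alpha\beta^{n-1}}$\\
$q\le-1$&admissible&$T_k^{-\alpha}$&limit need not exist\\
\bottomrule
\end{tabular}
\caption{Orders of convergence for Tsallis maps on MDPs with $n\ge2$ states.}\label{tab:sum}
\end{table}

\section{Numerical Consequences}
The slow regime is beyond the reach of simulation even for tiny MDPs, so we report proved bounds in place of experiments. Take the log barrier on $\gC_n$ with $\gamma=1/2$. We use the two schedules from the experiments of \cite{lz}, namely $\eta_k=\eta_0$ and $\eta_k=\gamma^{-k}\eta_0$, with $\eta_0=1$. Iterating \eqref{eq:tower} from $y_n\ge3$ gives the following lower bounds on the number of iterations needed to come within $1/2$ of the limit.
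\begin{center}
\begin{tabular}{lcccc}
\toprule
&$n=3$&$n=4$&$n=5$&$n=6$\\
\midrule
$\eta_k=1$&$7$&$127$&$2^{127}-1$&$2^{2^{127}-1}-1$\\
$\eta_k=2^k$&$3$&$7$&$127$&$2^{127}-1$\\
\bottomrule
\end{tabular}
\end{center}
For every $n$, both schedules bring the policy within $1/2$ of the optimal set after at most three iterations.

\end{document}
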